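\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\BG}{{\rm(B$_\Gamma$)}}

\begin{document}

\title{Acceleration without Smoothness: Optimal Complexity under Subgradient Upper Bounds in Terms of the Moreau Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
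\maketitle

\begin{abstract}
This paper determines the deterministic first-order complexity of minimizing a nonsmooth function $\varphi=f+r$ whose subgradients at $x$ are bounded by $\Gamma(\|\nabla\varphi_\lambda(x)\|)$, where $\varphi_\lambda$ is the Moreau envelope and $\Gamma$ is concave. Zhu, Zhao and Zhang introduced bounds of this type as a substitute for Lipschitz continuity. We show that they are also a substitute for smoothness. If $\Gamma$ is linear and $\varphi$ is convex, the proximal subgradient method with a periodic momentum step converges at the rate $O(1/T^2)$, where earlier results give $O(1/T)$. If $\Gamma(t)$ is a multiple of $t^\theta$ with $0<\theta<1$, the optimal complexity is of order $\eps^{-(6-4\theta)/(3+\theta)}$ for convex functions and $\eps^{-(4-2\theta)}$ for weakly convex functions. These results follow from upper and lower bounds for general $\Gamma$ that match up to absolute constants.
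\end{abstract}

{\bf Keywords:} nonsmooth optimization, subgradient upper bound, Moreau envelope, acceleration, oracle complexity.

{\bf MSC Classification:} 90C25, 90C26, 90C60, 68Q25.

\section{Introduction}\label{sec:intro}
The subject of this paper is the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \varphi(x):=f(x)+r(x),
\end{equation}
where $f:\R^d\to\R$ is $\rho$-weakly convex with $\rho\ge0$, and $r:\R^d\to\R$ is convex. Neither function has to be smooth or Lipschitz. A weakly convex $r$ is covered by moving a quadratic from $f$ to $r$. We assume that the solution set $\X^*$ is nonempty and write $\varphi^*$ for the optimal value. Our basic tool is the proximal subgradient method with a constant stepsize.

\begin{algorithm}[ht]
\caption{Prox-SubGrad$(z,\alpha,m)$}\label{alg:psg}
\begin{algorithmic}[1]
\State Set $x^0=z$.
\For{$j=0,\dots,m-1$}
\State Take any $g^j\in\partial f(x^j)$ and set $x^{j+1}=\arg\min_x\ \langle g^j,x\rangle+r(x)+\frac1{2\alpha}\|x-x^j\|^2$.
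\EndFor
\State Return $x^m$ and $\bar x=\frac1m\sum_{j=1}^mx^j$.
\end{algorithmic}
\end{algorithm}

Zhu, Zhao and Zhang~\cite{ZZZ} compared a list of subgradient upper bounds that can replace Lipschitz continuity in the analysis of this method. Most of them bound the subgradients by a distance or by an optimality gap. Two of them use the gradient of the Moreau envelope $\varphi_\lambda$ instead. They require, for all $x$ and all $u\in\partial\varphi(x)$,
\[
\text{(B$_4$)}\quad \|u\|\le c_1\|\nabla\varphi_\lambda(x)\|+c_0,
\qquad\qquad
\text{(B$_5$)}\quad \|u\|\le c_1\|\nabla\varphi_\lambda(x)\|^\theta .
\]
(In~\cite{ZZZ}, (B$_4$) is written with squares, which changes the constants by at most $\sqrt2$, and (B$_5$) is used with $r=0$ and $1\le\theta<2$.)

The gradient of the envelope is always bounded by a multiple of the shortest subgradient. Conditions (B$_4$) and (B$_5$) reverse this inequality, and so they tie $\varphi$ to a smooth function. They constrain only the lengths of the subgradients, and the directions may still jump. We ask: {\it what is the best rate that a first-order method can attain under such a bound, and does the bound suffice for Nesterov acceleration?}

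\subsection{Motivating examples}
Suppose that $\omega(x)/A\le\|u\|\le\omega(x)$ for all $x$ and $u\in\partial\varphi(x)$, where $\omega$ is $L$-Lipschitz. Then (B$_4$) holds with $c_1=A+\lambda L$ and $c_0=0$; see Proposition~\ref{prop:rel}. In the two examples below, $x$ consists of blocks $x_1,\dots,x_n\in\R^m$.

{\tt Application 1 (shortfall with complementary inputs).} Let activity $i$ run at the level $y_i(x)=\min_jx_{ij}$, let $B$ be a nonnegative output matrix, and let $p$ be a demand vector. The function $\varphi(x)=\frac12\|(p-By(x))_+\|^2$ is convex, and in general it is nonsmooth and non-Lipschitz. We can take $\omega(x)=\|B^\top(p-By(x))_+\|$, $A=\sqrt m$ and $L=\|B\|^2$.

{\tt Application 2 (sums of squared block norms).} Let $\varphi(x)=\frac12\sum_iw_i\|x_i-p_i\|_1^2$ with $0\le w_i\le1$, possibly in an unknown orthonormal basis. For $m=1$ this is a convex quadratic with an arbitrary spectrum in $[0,1]$, and for $m>1$ it is nonsmooth. We can take $\omega(x)=(m\sum_iw_i^2\|x_i-p_i\|_1^2)^{1/2}$, $A=\sqrt m$ and $L=m$.

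In both examples, $c_1$ involves neither the number of blocks nor a lower growth constant of $\varphi$.

\subsection{Related literature}
For convex functions with Lipschitz constant $G$ and a solution within distance $R$, the optimal complexity is $\Theta(G^2R^2/\eps^2)$~\cite{NY}. Faster rates are known for sums of a smooth and a Lipschitz function~\cite{Lan12}, for $\theta$-H\"older gradients, where the complexity is $\eps^{-2/(1+3\theta)}$~\cite{Nes15,GN}, for gradients that are Lipschitz on certain segments~\cite{ZY}, and for piecewise smooth functions~\cite{LinZhang}.

Bounds on the lengths of the subgradients have mainly been used through the growth of $\varphi$ around $\X^*$. Condition (B$_5$) implies $\varphi(x)-\varphi^*=O(\dist^{1+\theta}(x,\X^*))$. The results of Grimmer~\cite{Grimmer} and of Goujaud, Taylor and Dieuleveut~\cite{GTD} then give $O(\eps^{-2/(1+\theta)})$, which is the best earlier bound we know for this class. It is also shown in~\cite{GTD} that under a quadratic upper bound alone no method can improve on $O(1/\eps)$.

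For Lipschitz weakly convex functions with initial gap $\Delta$, the subgradient method finds an $\eps$-stationary point in $O(\rho\Delta G^2/\eps^4)$ steps~\cite{DD}. Li and Pan~\cite{LP} recently proved that this is optimal, even for randomized methods. The order $\eps^{-4}$ was extended to non-Lipschitz classes in~\cite{LZZS,ZZZ,JBZ}, and~\cite{ZZZ} obtains $\eps^{-2}$ under (B$_5$) with $\theta=1$. For $L$-smooth weakly convex functions the complexity is $\sqrt{L\rho}\,\Delta/\eps^2$, up to logarithms~\cite{CDHS18,ZG}. We know of no earlier work on acceleration or on optimal complexity under (B$_4$) or (B$_5$).

\subsection{Main contributions and outline of the paper}
We treat the two conditions together through the bound $\|u\|\le\Gamma(\|\nabla\varphi_\lambda(x)\|)$ with $\Gamma$ concave. Our main result is that the complexities are given by the Lipschitz formulas, with $G$ replaced by the value of $\Gamma$ at one critical scale:
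\begin{align}
&\text{convex:}&&\Theta\Big(\frac{\Gamma(s)^2R^2}{\eps^2}\Big),&&\text{where }\ \lambda s\,\Gamma(s)\max\Big\{1,\frac{s^2R^2}{\eps^2}\Big\}=\eps;\label{eq:scvx}\\
&\text{weakly convex:}&&\Theta\Big(\frac{\rho\Delta\,\Gamma(s)^2}{\eps^4}\Big),&&\text{where }\ s=\min\{t\ge\eps:\ \lambda\rho\, t^3\Gamma(t)\ge\eps^4\}.\label{eq:swc}
\end{align}
Table~\ref{tab} lists the consequences for (B$_4$) and (B$_5$). The first row shows that acceleration is possible without smoothness. The convex exponent in the last row lies strictly between the H\"older exponent $2/(1+3\theta)$ and the earlier exponent $2/(1+\theta)$. For $\theta=1/2$, the three values are $4/5<8/7<4/3$. We also show that only constant functions satisfy (B$_5$) with $\theta>1$.

\begin{table}[ht]
\centering
\caption{Optimal complexities for small $\eps$ (Corollary~\ref{cor:main})}\label{tab}
\smallskip
\begin{tabular}{lcc}
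\toprule
$\Gamma(t)$ & Convex & Weakly convex\\
\midrule
$c_1t$ & $\min\Big\{\dfrac{c_1R^2}{\lambda\eps},\ \dfrac{c_1^{3/2}R}{\sqrt{\lambda\eps}}\Big\}$ & $\dfrac{\rho\Delta}{\eps^2}\Big(c_1^2+\dfrac{c_1^{3/2}}{\sqrt{\lambda\rho}}\Big)$\\[3ex]
$c_1t+c_0$ & first row ${}+c_0^2R^2/\eps^2$ & first row ${}+\rho\Delta c_0^2/\eps^4$\\[1.5ex]
$c_1t^\theta$, $0<\theta<1$ & $\Big(\dfrac{c_1^3R^{3-\theta}}{\lambda^\theta\eps^{3-2\theta}}\Big)^{2/(3+\theta)}$ & $\dfrac{\rho\Delta c_1^2}{\eps^{4-2\theta}}$\\
\bottomrule
\end{tabular}
\end{table}

Our methods need the problem parameters, but they never evaluate $\varphi_\lambda$. The lower bounds concern deterministic methods in high dimension, with access to the whole subdifferential. They require $\Gamma(t)/t$ to exceed an absolute constant at the relevant scales. We have not optimized any constants.

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:sub} studies the bounding conditions. Section~\ref{sec:conv} proves the upper bounds, and Section~\ref{sec:low} proves the lower bounds. The longer technical proofs are in the appendices.

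\section{Preliminaries}\label{sec:pre}
\subsection{Weak convexity and the Moreau envelope}
A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex, and then $\partial\varphi(x):=\partial(\varphi+\frac\rho2\|\cdot\|^2)(x)-\rho x$. In problem~\eqref{eq:P} we have $\partial\varphi=\partial f+\partial r$.

We use the following {\it maximum rule}, which is \cite[Theorem D.4.4.2]{HL} after adding a quadratic. Let $\psi=\max_{\pi\in\Pi}\psi_\pi$, where $\Pi$ is compact, each $\psi_\pi$ is finite and $\rho$-weakly convex, and $\psi_\pi(x)$ is continuous in $\pi$. Then $\psi$ is $\rho$-weakly convex. If the maximum at $x$ is attained at a single $\pi$, then $\partial\psi(x)=\partial\psi_\pi(x)$.

Throughout, $\lambda>0$ satisfies $\lambda\rho\le1/2$. The Moreau envelope is $\varphi_\lambda(x)=\min_y\{\varphi(y)+\frac1{2\lambda}\|y-x\|^2\}$, and the unique minimizer is $\prox_{\lambda,\varphi}(x)$. The envelope is continuously differentiable, and (see, e.g.,~\cite{DD})
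\begin{equation}\label{eq:prox}
y=\prox_{\lambda,\varphi}(x)\quad\Longrightarrow\quad \nabla\varphi_\lambda(x)=(x-y)/\lambda\in\partial\varphi(y).
\end{equation}
For $\rho>0$, we call $x$ {\it $\eps$-stationary} if $\|\nabla\varphi_{1/(2\rho)}(x)\|\le\eps$, as in~\cite{DD,LP}.

\begin{lemma}\label{lem:env}
For all $x,y$ and $v\in\partial\varphi(y)$, we have $\|\nabla\varphi_\lambda(x)\|\le2\|v\|+\|x-y\|/\lambda$.
\end{lemma}
\begin{proof}
By~\eqref{eq:prox}, $x=y'+\lambda v'$ with $v'=\nabla\varphi_\lambda(x)\in\partial\varphi(y')$. Since $\langle v'-v,y'-y\rangle\ge-\rho\|y'-y\|^2$,
\[
\|x-y-\lambda v\|^2\ge(1-2\lambda\rho)\|y'-y\|^2+\lambda^2\|v'-v\|^2\ge\lambda^2\|v'-v\|^2 .
\]
The triangle inequality gives the claim.
\end{proof}

\subsection{The oracle model}
A deterministic method makes queries $x^0=0,x^1,\dots,x^{T-1}$ and outputs $x^T$, each point being a function of the earlier answers. In the upper bounds, an oracle call provides a value of $\varphi$, one arbitrary subgradient of $f$, and one proximal step for $r$. In the lower bounds, $r=0$ and the oracle returns $\varphi(x)$ and the whole set $\partial\varphi(x)$.

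The next lemma is the standard resisting rotation~\cite{NY,CDHS20}. The support of a set of vectors means the union of their supports.

\begin{lemma}\label{lem:rot}
Let $\psi:\R^p\to\R$ be weakly convex and let $d\ge p+T+1$. For every deterministic method on $\R^d$ there is $U\in\R^{d\times p}$ with orthonormal columns such that, on the function $\psi(U^\top\cdot)$,
\[
\supp(U^\top x^k)\subseteq I_k:=\bigcup_{l<k}\supp\partial\psi(U^\top x^l),\qquad k=0,\dots,T.
\]
\end{lemma}
\begin{proof}
Fix a column of $U$ only when its index enters the set $I_k$. Given $x^k$, let $\xi_i=\langle U_i,x^k\rangle$ for $i\in I_k$, and $\xi_i=0$ otherwise. Choose the new columns with indices in $\supp\partial\psi(\xi)$ orthonormal, and orthogonal to the earlier columns and to $x^0,\dots,x^k$. Answer with $\psi(\xi)$ and $U\partial\psi(\xi)$. Once $x^T$ is known, complete $U$ in the same way. Then $\xi=U^\top x^k$ at each step, so all answers are correct.
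\end{proof}

We say that the coordinates in $I_k$ are {\it revealed}. Composition with $U^\top$ preserves all the assumptions and accuracy measures of this paper, so we suppress $U$ below. We also use the scaling $\varphi(x)=\beta\delta\,\psi(x/\delta)$. It multiplies subgradients by $\beta$ and the weak convexity modulus by $\beta/\delta$, and it gives $\nabla\varphi_\lambda(x)=\beta\nabla\psi_{\lambda\beta/\delta}(x/\delta)$.

\section{Subgradient upper bounds through the envelope}\label{sec:sub}
A {\it gauge} is a continuous, concave, nondecreasing function $\Gamma:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. For a gauge, $\Gamma(t)/t$ is nonincreasing. Hence, for every $s>0$,
\begin{equation}\label{eq:gauge}
\min\{ct,b\}\le\Gamma(t)\le ct+b\quad(t\ge0),\qquad\text{where } b=\Gamma(s),\ c=\Gamma(s)/s.
\end{equation}
The scales in~\eqref{eq:scvx} and~\eqref{eq:swc} are well defined, by continuity and strict monotonicity.

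\begin{definition}[Envelope subgradient upper bound]\label{def:BG}
The function $\varphi$ satisfies \BG{} if $\|u\|\le\Gamma(\|\nabla\varphi_\lambda(x)\|)$ for all $x\in\R^d$ and $u\in\partial\varphi(x)$.
\end{definition}

\begin{definition}[Upper model]
The pair $(f,r)$ satisfies $\mathrm U(A,L,b)$, with $A,b\ge0$ and $L>0$, if for all $x,y$, all $\bar g\in\partial f(y)$ and all $\bar h\in\partial r(y)$,
\[
f(x)\le f(y)+\langle\bar g,x-y\rangle+\big(A\|\bar g+\bar h\|+b\big)\|x-y\|+\tfrac L2\|x-y\|^2 .
\]
\end{definition}

For $A=0$ this is the model of Lan~\cite{Lan12}. The additional term allows kinks whose size is proportional to the slope of $\varphi$.

\subsection{Relationships among the conditions}
\begin{proposition}\label{prop:rel}
The following assertions hold.
\begin{itemize}
\item[\rm(i)] Under \BG, $\|u\|\le\Gamma(2\|v\|+\|x-y\|/\lambda)$ for all $u\in\partial\varphi(x)$ and $v\in\partial\varphi(y)$.
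\item[\rm(ii)] Suppose that $\omega$ is $L$-Lipschitz and $\omega(x)/A\le\|u\|\le\omega(x)$ for all $x$ and $u\in\partial\varphi(x)$. Then \BG{} holds with $\Gamma(t)=(A+\lambda L)t$. Conversely, \BG{} with $\Gamma(t)=c_1t$ yields such an $\omega$, with $A=2c_1$ and $L=c_1/\lambda$.
\item[\rm(iii)] If {\rm(B$_5$)} holds with $\theta>1$, then $\varphi$ is constant.
\end{itemize}
\end{proposition}
\begin{proof}
(i) This follows from Lemma~\ref{lem:env}.

(ii) With $y$ as in~\eqref{eq:prox}, we have $\|u\|\le\omega(y)+L\|x-y\|\le(A+\lambda L)\|\nabla\varphi_\lambda(x)\|$. For the converse, use (i) and take $\omega(x)=c_1\inf\{2\|v\|+\|x-y\|/\lambda:\ y\in\R^d,\ v\in\partial\varphi(y)\}$.

(iii) Put $\gamma(x)=\|\nabla\varphi_\lambda(x)\|$. Lemma~\ref{lem:env} with $y=x$ gives $\gamma\le2c_1\gamma^\theta$, so $\gamma$ takes no values in some interval $(0,\gamma_0)$. Since $\gamma$ is continuous and vanishes on $\X^*$, it vanishes everywhere. By (B$_5$), so do all subgradients.
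\end{proof}

\begin{remark}
By (iii), the rates in~\cite[Theorem 4.3]{ZZZ} for $1<\theta<2$ apply only to constant functions. The same proof works for every $\lambda<1/\rho$, with $(1-\lambda\rho)^{-1}$ in place of $2$. The range of interest is therefore $\theta\le1$.
\end{remark}

\begin{proposition}\label{prop:U}
The following assertions hold.
\begin{itemize}
\item[\rm(i)] If \BG{} holds and $\Gamma(t)\le ct+b$ for all $t$, with $c\ge1$, then $(f,r)$ satisfies $\mathrm U(3c,c/\lambda,b)$.
\item[\rm(ii)] If $f$ is convex and $\mathrm U(A,L,b)$ holds, then for $g\in\partial f(x)$, $\bar g\in\partial f(y)$ and $\bar h\in\partial r(y)$,
\begin{equation}\label{eq:coco}
\|g-\bar g\|^2\le4L\langle g-\bar g,x-y\rangle+2M^2,\qquad M:=A\|\bar g+\bar h\|+b .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $v=\bar g+\bar h$. Integrating Proposition~\ref{prop:rel}(i) along the segment from $y$ to $x$ gives
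\[
\varphi(x)-\varphi(y)\le(2c\|v\|+b)\|x-y\|+\tfrac c{2\lambda}\|x-y\|^2 .
\]
Since $r$ is convex, $f(x)-f(y)-\langle\bar g,x-y\rangle\le\varphi(x)-\varphi(y)+\|v\|\|x-y\|$. Finally, $2c+1\le3c$.

(ii) Assume $g\ne\bar g$, and let $w=y+\tau(g-\bar g)/\|g-\bar g\|$ with $\tau\ge0$. Convexity gives
\[
f(w)\ge f(x)+\langle g,w-x\rangle\ge f(y)+\langle\bar g,x-y\rangle+\langle g,w-x\rangle .
\]
Comparing with the upper model for $f(w)$ yields $\tau(\|g-\bar g\|-M)-\frac L2\tau^2\le\langle g-\bar g,x-y\rangle$. Maximizing over $\tau$ gives $(\|g-\bar g\|-M)_+^2\le2L\langle g-\bar g,x-y\rangle$, which implies~\eqref{eq:coco}.
\end{proof}

Part (ii) adapts the usual proof of cocoercivity~\cite{Nes04}. A version with $y\in\X^*$ appears in~\cite{GTD}. For acceleration we need the inequality at other points $y$ as well.

\section{Convergence analysis}\label{sec:conv}
Throughout this section, $K:=4000$.

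\subsection{Recursion over one epoch of Prox-SubGrad}
We call one run of Algorithm~\ref{alg:psg} an {\it epoch}. For the analysis, pick any $g^m\in\partial f(x^m)$ and set
\[
\Lambda=m\alpha,\qquad Q=\alpha^2\sum_{j=0}^{m-1}\|g^{j+1}-g^j\|^2 .
\]
The next two lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}[Basic recursion]\label{lem:basic}
Let $f$ be convex, let $\mathrm U(A,L,b)$ hold, and let $\alpha\le1/(KL)$.
\begin{itemize}
\item[\rm(i)] For all $x$ and $0\le i\le m$,
\[
2\alpha\sum_{j=i+1}^m[\varphi(x^j)-\varphi(x)]\le\|x-x^i\|^2-\|x-x^m\|^2+Q .
\]
\item[\rm(ii)] For all $y$ and $v\in\partial\varphi(y)$,
\[
Q\le48\alpha L\big(\|z-y\|^2+2\Lambda^2\|v\|^2\big)+17m\alpha^2(A\|v\|+b)^2 .
\]
\end{itemize}
\end{lemma}

A single subgradient step may increase $\varphi$. The key fact is that a long enough epoch satisfies the same inequality as one gradient step on a smooth function, up to an error that vanishes with $b$.

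\begin{lemma}[Epoch recursion]\label{lem:epoch}
In the setting of Lemma~\ref{lem:basic}, let $m\ge KA^2$ and put $G=(z-x^m)/\Lambda$. Then, for all $x$,
\begin{equation}\label{eq:epoch}
\varphi(\bar x)\le\varphi(x)+\langle G,z-x\rangle-\frac\Lambda4\|G\|^2+26\alpha b^2 .
\end{equation}
\end{lemma}

\subsection{The accelerated method for convex problems}
Lemma~\ref{lem:epoch} allows us to apply Nesterov's scheme~\cite{Nes04} between epochs. An accelerated outer loop around a simple inner method is familiar from inexact proximal methods~\cite{MS,LMH} and gradient sliding~\cite{Lan16}, and momentum between runs of plain steps is used in~\cite{SlowMo}. The new ingredient is~\eqref{eq:epoch}, which holds for a nonsmooth function with an epoch length that does not depend on the accuracy.

\begin{algorithm}[ht]
\caption{Acc-SubGrad$(y^0,\alpha,m,N)$}\label{alg:acc}
\begin{algorithmic}[1]
\State Set $w^0=y^0$.
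\For{$k=0,\dots,N-1$}
\State Set $z^k=\frac k{k+2}y^k+\frac2{k+2}w^k$, and obtain $x^m$ and $\bar x$ from Prox-SubGrad$(z^k,\alpha,m)$.
\State Set $y^{k+1}=\bar x$ and $w^{k+1}=w^k+\frac{k+1}4(x^m-z^k)$.
\EndFor
\State Return $y^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rate of Acc-SubGrad]\label{thm:acc}
Let $f$ be convex, let $\mathrm U(A,L,b)$ hold, and let $\dist(y^0,\X^*)\le R$. Suppose that $\alpha\le1/(KL)$, and that $m\ge KA^2$ or $N=1$. Then
\begin{equation}\label{eq:acc}
\varphi(y^N)-\varphi^*\le\frac{4R^2}{m\alpha N^2}+26N\alpha b^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $x^*\in\X^*$ be nearest to $y^0$. Suppose first that $N=1$. Lemma~\ref{lem:basic}(ii) with $y=x^*$ and $v=0$ gives $Q\le R^2+17m\alpha^2b^2$. Part (i) with $i=0$ and Jensen's inequality then give $\varphi(y^1)-\varphi^*\le R^2/(m\alpha)+9\alpha b^2$.

Now let $m\ge KA^2$, and let $G_k$ be the vector $G$ of epoch $k$. Put $a_k=\Lambda(k+1)/4$ and $B_k=\Lambda k(k+1)/8$. Then
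\[
B_{k+1}=B_k+a_k,\qquad B_{k+1}z^k=B_ky^k+a_kw^k,\qquad w^{k+1}=w^k-a_kG_k,\qquad \tfrac12a_k^2\le\tfrac\Lambda4B_{k+1}.
\]
Add~\eqref{eq:epoch} at $x=y^k$ with weight $B_k$ to~\eqref{eq:epoch} at $x=x^*$ with weight $a_k$. Writing $E_k=\varphi(y^k)-\varphi^*$, we get
\begin{align*}
B_{k+1}E_{k+1}-B_kE_k&\le a_k\langle G_k,w^k-x^*\rangle-\tfrac12a_k^2\|G_k\|^2+26\alpha b^2B_{k+1}\\
&=\tfrac12\|w^k-x^*\|^2-\tfrac12\|w^{k+1}-x^*\|^2+26\alpha b^2B_{k+1}.
\end{align*}
Sum over $k<N$, use $B_{k+1}\le B_N$, and divide by $B_N\ge\Lambda N^2/8$.
\end{proof}

For $\Gamma(t)=c_1t$ with $c_1\ge1$, take $b=0$, $m=\lceil9Kc_1^2\rceil$ and $\alpha=\lambda/(Kc_1)$. After $T=mN$ steps the error is $O(c_1^3R^2/(\lambda T^2))$. For a general gauge we apply~\eqref{eq:gauge} at the critical scale.

\begin{theorem}[Complexity in the convex case]\label{thm:upcvx}
Let $f$ be convex, let \BG{} hold, and let $\dist(y^0,\X^*)\le R$. Let $s$ be given by~\eqref{eq:scvx}, and suppose that $\Gamma(s)\ge s$. With suitable parameters, Acc-SubGrad reaches $\varphi(y^N)-\varphi^*\le\eps$ in $O(1+\Gamma(s)^2R^2/\eps^2)$ oracle calls.
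\end{theorem}
\begin{proof}
Put $b=\Gamma(s)$, $c=b/s\ge1$ and $\nu=\max\{1,s^2R^2/\eps^2\}$, so that $\lambda sb\nu=\eps$. By~\eqref{eq:gauge} and Proposition~\ref{prop:U}(i), $\mathrm U(3c,L,b)$ holds with $L=c/\lambda=b^2\nu/\eps$. Choose
\[
\alpha=\frac1{KL},\qquad N=\lfloor\nu\rfloor,\qquad m=\Big\lceil\frac{32Kb^2R^2}{\nu\eps^2}\Big\rceil .
\]
If $N>1$, then $\nu=s^2R^2/\eps^2$ and $m\ge32Kc^2$, so Theorem~\ref{thm:acc} applies in every case. Since $\nu/2\le N\le\nu$, the two terms in~\eqref{eq:acc} are at most $\eps/2$ and $26\eps/K$. The number of calls is $mN\le32Kb^2R^2/\eps^2+\nu$, and $\nu\le1+b^2R^2/\eps^2$.
\end{proof}

\subsection{Weakly convex problems}
We now use Acc-SubGrad inside a proximal point loop, as is done with other inner solvers in~\cite{CDHS18,DG}. The subproblem inherits the upper model, with an additional term proportional to the current stationarity measure.

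\begin{theorem}[Complexity in the weakly convex case]\label{thm:upwc}
Let $\rho>0$, let \BG{} hold, and let $\varphi(0)-\varphi^*\le\Delta$. Let $s$ be given by~\eqref{eq:swc}, and suppose that $\Gamma(s)\ge s$ and $\eps^2\le\rho\Delta$. Then an $\eps$-stationary point can be found in $O(\rho\Delta\Gamma(s)^2/\eps^4)$ oracle calls.
\end{theorem}
\begin{proof}
Put $b=\Gamma(s)$, $c=b/s\ge1$ and $\nu=s^2/\eps^2\ge1$. By~\eqref{eq:swc}, $c/\lambda\le\rho c^2\nu^2$, so $(f,r)$ satisfies $\mathrm U(3c,\rho c^2\nu^2,b)$.

Given a point $z$, let $F=f+\rho\|\cdot-z\|^2$ and $\Phi=F+r$. Then $F$ is convex and $\Phi$ is $\rho$-strongly convex. Let $\hat z$ minimize $\Phi$, and put $\gamma=2\rho\|z-\hat z\|=\|\nabla\varphi_{1/(2\rho)}(z)\|$. If $v\in\partial\varphi(y)$ and $V=v+2\rho(y-z)\in\partial\Phi(y)$, then $\rho\|y-\hat z\|\le\|V\|$, and so $\|v\|\le3\|V\|+\gamma$. Hence $(F,r)$ satisfies
\[
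\mathrm U\big(9c,\ 3\rho c^2\nu^2,\ c(s+3\gamma)\big).
\]
Let $z^+$ be the output of Acc-SubGrad for $(F,r)$, started at $z$, with
\[
\alpha=\frac1{8K\rho c^2\nu^2},\qquad m=\lceil256Kc^2\rceil,\qquad N=\lceil\nu\rceil .
\]
These parameters do not depend on $\gamma$, and they satisfy the hypotheses of Theorem~\ref{thm:acc}.

Suppose that $\gamma>\eps$. Then $s+3\gamma\le4\sqrt\nu\,\gamma$, and~\eqref{eq:acc} with $R=\gamma/(2\rho)$ gives
\[
\Phi(z^+)-\Phi(\hat z)\le\frac{\gamma^2}{32\rho}+\frac{104\gamma^2}{K\rho}\le\frac{\gamma^2}{16\rho}.
\]
Strong convexity gives $\varphi(z)=\Phi(z)\ge\Phi(\hat z)+\gamma^2/(8\rho)$. Therefore $\varphi(z^+)\le\Phi(z^+)<\varphi(z)-\eps^2/(16\rho)$.

Start at $z=0$, and replace $z$ by $z^+$ as long as $\varphi(z^+)<\varphi(z)-\eps^2/(16\rho)$. When this test fails, $z$ is $\eps$-stationary. There are at most $1+16\rho\Delta/\eps^2$ stages, and each costs $O(c^2\nu)=O(b^2/\eps^2)$ calls.
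\end{proof}

\subsection{Linear convergence}
\begin{corollary}
Let $f$ be convex, let \BG{} hold with $\Gamma(t)=c_1t$ and $c_1\ge1$, and suppose that $\dist^2(x,\X^*)\le\kappa[\varphi(x)-\varphi^*]$ for all $x$. From any starting point, Acc-SubGrad halves the optimality gap in $O\big(1+\min\{c_1\kappa/\lambda,\ c_1^{3/2}\sqrt{\kappa/\lambda}\}\big)$ calls.
\end{corollary}
\begin{proof}
With $b=0$ and $\alpha=\lambda/(Kc_1)$, the bound~\eqref{eq:acc} multiplies the gap by at most $4Kc_1\kappa/(\lambda mN^2)$. If $\kappa\le c_1\lambda$, take $N=1$ and $m=\lceil8Kc_1\kappa/\lambda\rceil$. Otherwise take $m=\lceil9Kc_1^2\rceil$ and $N=\lceil\sqrt{\kappa/(c_1\lambda)}\rceil$.
\end{proof}

For comparison, the constant stepsize analysis in~\cite[Theorem 4.4]{ZZZ} needs $O((c_1\kappa/\lambda)^2)$ steps to halve the squared distance on this class.

\section{Lower complexity bounds}\label{sec:low}
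Both hard functions are defined on $\R^{n\times m}$, with blocks $x_1,\dots,x_n\in\R^m$. They use the tilted minimum
\[
\mu_\tau(x_i)=\min_{1\le j\le m}\,(x_{ij}+\tau j/m),\qquad\tau>0 .
\]
This function is concave and $1$-Lipschitz, and its supergradients are the probability vectors supported on the minimizing indices. Among the zero entries of $x_i$, only the first can be minimizing.

The difficulty is to verify \BG{} at every point, including points that no method would visit. For this reason both functions are nonincreasing in each coordinate. The terms of a subgradient then cannot cancel, and its length is determined up to a factor of order $\sqrt m$.

\subsection{The convex case}
We take the smoothed maximum of Guzm\'an and Nemirovski~\cite{GN} and replace each of its variables by a nonsmooth block:
\[
\psi(x)=\max_{\pi\ge0,\ \sum_i\pi_i\le1}\Big\{\langle\pi,t(x)\rangle-\tfrac12\|\pi\|^2\Big\},\qquad t_i(x)=4n-2i-\mu_1(x_i).
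\]

\begin{lemma}\label{lem:cvx}
The function $\psi$ is convex and has the following properties.
\begin{itemize}
\item[\rm(i)] Its minimum is $0$ and is attained at a point of norm $4n\sqrt{mn}$.
\item[\rm(ii)] If $u\in\partial\psi(x)$ and $v\in\partial\psi(y)$, then $\|u\|\le\min\{1,\ \sqrt m\|v\|+\|x-y\|\}$.
\item[\rm(iii)] Order the coordinates lexicographically. If $x$ is supported on the first $J<mn$ coordinates, then $\partial\psi(x)$ is supported on the first $J+1$, and $\psi(x)\ge n/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Convexity is clear. (i) We have $\psi\ge0$, with equality when all entries equal $4n$.

(ii) The maximizer $\pi(x)$ is the projection of $t(x)$ onto a convex set, so it is $1$-Lipschitz in $x$. By the maximum rule, block $i$ of a subgradient is $-\pi_i(x)$ times a supergradient of $\mu_1$. Hence $\|u\|\le\|\pi(x)\|\le1$ and $\|\pi(y)\|\le\sqrt m\|v\|$.

(iii) Let coordinate $J+1$ lie in block $k$. Then $\mu_1(x_k)\le1$, so $t_k\ge4n-2k-1$ and $\psi(x)\ge t_k-\frac12\ge n/2$. For $i>k$ we have $t_i<4n-2i\le t_k-1$. If $\pi_i>0$, optimality against a shift of mass from $i$ to $k$ would give $t_i-\pi_i\ge t_k-\pi_k\ge t_k-1$, which is false. So $\pi_i=0$ for all $i>k$. In block $k$, no index after coordinate $J+1$ is minimizing.
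\end{proof}

\begin{theorem}[Lower bound in the convex case]\label{thm:lowcvx}
Let $s$ be given by~\eqref{eq:scvx}, and suppose that $\Gamma(s)\ge34\max\{s,\eps/R\}$. Let $T<\Gamma(s)^2R^2/(2304\,\eps^2)$. In sufficiently high dimension, for every deterministic method there is a convex $\varphi$ that satisfies \BG{} and $\dist(0,\X^*)\le R$, and for which $\varphi(x^T)-\varphi^*>\eps$.
\end{theorem}
\begin{proof}
Let $b,c,\nu$ be as in the proof of Theorem~\ref{thm:upcvx}, and set
\[
n=\lceil\nu\rceil,\qquad m=\Big\lfloor\frac{b^2R^2}{1152\,\nu\eps^2}\Big\rfloor,\qquad\delta=3\lambda s,\qquad\varphi(x)=b\delta\,\psi(x/\delta).
\]
Since $b^2R^2/(\nu\eps^2)=\min\{b^2R^2/\eps^2,c^2\}\ge34^2$, we have $1\le m\le c^2/1152$ and $mn\ge b^2R^2/(2304\eps^2)>T$.

Let $\gamma=\|\nabla\varphi_\lambda(x)\|$ and $u\in\partial\varphi(x)$. Lemma~\ref{lem:cvx}(ii), with $y$ as in~\eqref{eq:prox}, and~\eqref{eq:gauge} give
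\[
\|u\|\le\min\{b,\ (\sqrt m+c/3)\gamma\}\le\min\{b,c\gamma\}\le\Gamma(\gamma).
\]
Because $n\le2\nu$ and $\lambda s\nu=\eps/b$, there is a minimizer of squared norm $16\delta^2mn^3\le1152\,m\nu\eps^2/b^2\le R^2$. Finally, by Lemmas~\ref{lem:rot} and~\ref{lem:cvx}(iii), the output is supported on the first $T<mn$ coordinates. Its gap is therefore at least $b\delta n/2\ge3\eps/2$.
\end{proof}

\subsection{The weakly convex case}
The next function builds on the construction of Li and Pan~\cite{LP}. Tilted blocks coupled through a smooth progress function, and a reward term that makes the objective monotone, are taken from their work, and for $W=1$ our function is close to theirs. We add a coupling over a window of about $W$ blocks, which produces the dependence on $\lambda\rho$. We also smooth the function in such a way that the lengths of the subgradients are controlled everywhere. The proof is in Appendix~\ref{app:B}.

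\begin{lemma}\label{lem:wc}
Let $m,W\ge1$ and $n\ge4W$ be integers. Put $L_1=40W^2$ if $W\ge2$, and $L_1=0$ if $W=1$. There is a function $\Psi:\R^{n\times m}\to\R$ with the following properties.
\begin{itemize}
\item[\rm(i)] $\Psi$ is $\frac{12}m$-weakly convex, $\min\Psi=0$, and $\Psi(0)\le3n$.
\item[\rm(ii)] If $u\in\partial\Psi(x)$ and $v\in\partial\Psi(y)$, then
\begin{align}
\|u\|&\le4\sqrt m\,\|v\|+\Big(L_1+\frac{32W^2}n+\frac{84}m\Big)\|x-y\|,\label{eq:a}\\
\|u\|&\le4W+2\|v\|+\frac{84}m\|x-y\|,\label{eq:b}\\
\|u\|&\le2W+3\sqrt{n/m}.\label{eq:c}
\end{align}
\item[\rm(iii)] In the setting of Lemma~\ref{lem:rot}, if $T\le mn/32$, then $\|\nabla\Psi_{m/24}(x^T)\|>\eps_0:=\frac12\sqrt{W/m}$.
\end{itemize}
\end{lemma}

\begin{theorem}[Lower bound in the weakly convex case]\label{thm:lowwc}
Let $\rho>0$, and let $s$ be given by~\eqref{eq:swc}. Suppose that $\Gamma(t)\ge16t$ for $t\le\max\{s,\sqrt{\rho\Delta}\}$, and that $144\,\eps\Gamma(\eps)\le\rho\Delta$. Let $T\le10^{-7}\rho\Delta\Gamma(s)^2/\eps^4$. In sufficiently high dimension, for every deterministic method there is a $\rho$-weakly convex $\varphi$ that satisfies \BG{} and $\varphi(0)-\varphi^*\le\Delta$, and for which $x^T$ is not $\eps$-stationary.
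\end{theorem}
\begin{proof}
Put $b=\Gamma(s)$, $c=b/s\ge16$ and $\nu=s^2/\eps^2\ge1$. Choose
\[
m=\Big\lfloor\frac{c^2}{256}\Big\rfloor,\qquad W=\lfloor\nu\rfloor,\qquad n=\Big\lfloor\frac{\rho\Delta W}{144\eps^2}\Big\rfloor .
\]
Since $\rho\Delta/(144\eps^2)\ge\Gamma(\eps)/\eps\ge c$, we have $n\ge cW/2\ge4W$. Each rounding loses at most a factor of $2$, and $c^2\nu=b^2/\eps^2$. Hence $mn/32\ge10^{-7}\rho\Delta b^2/\eps^4\ge T$.

Let $\varphi(x)=\beta\delta\,\Psi(x/\delta)$, with $\beta=\eps/\eps_0=2\eps\sqrt{m/W}$ and $\beta/\delta=\rho m/12$. Then $\varphi$ is $\rho$-weakly convex, and $\varphi(0)-\varphi^*\le3n\beta\delta=144n\eps^2/(\rho W)\le\Delta$. By Lemma~\ref{lem:wc}(iii), $x^T$ is not $\eps$-stationary.

It remains to verify \BG. Let $\gamma=\|\nabla\varphi_\lambda(x)\|$ and $u\in\partial\varphi(x)$. With $y$ as in~\eqref{eq:prox}, inequality~\eqref{eq:a} becomes
\[
\|u\|\le\Big(4\sqrt m+\frac72+Z\Big)\gamma,\qquad Z:=\frac{\lambda\rho m}{12}\Big(L_1+\frac{32W^2}n\Big).
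\]
If $W\ge2$, then $s>\eps$, so~\eqref{eq:swc} gives $\lambda\rho c\nu^2=1$, and $Z\le4\lambda\rho mW^2\le4m/c$. If $W=1$, then $Z\le4m/(3n)\le4m/c$. In both cases $\|u\|\le c\gamma$. By~\eqref{eq:gauge}, this proves \BG{} when $\gamma\le s$.

Now let $\gamma\ge s$. We have $W\beta=2\eps\sqrt{mW}\le b/8$ and $3\beta\sqrt{n/m}=6\eps\sqrt{n/W}\le\sqrt{\rho\Delta}$. Thus~\eqref{eq:b} and~\eqref{eq:c} give
\[
\|u\|\le\frac b2+6\min\{\gamma,\sqrt{\rho\Delta}\}\le\frac12\Gamma(\gamma)+\frac6{16}\Gamma(\gamma)\le\Gamma(\gamma).\qedhere
\]
\end{proof}

\subsection{Optimal complexity under (B$_4$) and (B$_5$)}
Under the hypotheses of Theorems~\ref{thm:lowcvx} and~\ref{thm:lowwc}, the upper bounds of Section~\ref{sec:conv} apply and match. This proves~\eqref{eq:scvx} and~\eqref{eq:swc}.

\begin{corollary}\label{cor:main}
For all sufficiently small $\eps$, the entries of Table~\ref{tab} are the optimal deterministic complexities up to absolute constants, under the following provisos. In the first two rows, $c_1\ge34$. In the weakly convex entry of the last row, $16(\rho\Delta)^{(1-\theta)/2}\le c_1$. For larger $\Delta$, that entry is still an upper bound, and its order in $\eps$ is still optimal.
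\end{corollary}
\begin{proof}
For $\Gamma(t)=c_1t$, the scales~\eqref{eq:scvx} and~\eqref{eq:swc} are, respectively,
\[
s_0=\min\Big\{\Big(\frac\eps{c_1\lambda}\Big)^{1/2},\Big(\frac{\eps^3}{c_1\lambda R^2}\Big)^{1/4}\Big\}
\qquad\text{and}\qquad s_0=\eps\max\{1,(c_1\lambda\rho)^{-1/4}\}.
\]
For $\Gamma(t)=c_1t+c_0$ we have $s\le s_0$. If $c_0\le c_1s_0$, substituting $s_0/2$ in the defining relations shows that $s\ge s_0/2$. If $c_0>c_1s_0$, we use $\Gamma(s)\ge c_0$. In both cases $\frac12(c_1s_0+c_0)\le\Gamma(s)\le c_1s_0+c_0$.

For $\Gamma(t)=c_1t^\theta$ with $0<\theta<1$ and small $\eps$, the scales are $s=(\eps^3/(c_1\lambda R^2))^{1/(3+\theta)}$ and $s=\eps$, and $\Gamma(s)/s\to\infty$ as $\eps\to0$.

In each case the hypotheses of the four complexity theorems hold for small $\eps$, and substitution gives the table. For the last assertion, apply the lower bound with a smaller value of $\Delta$.
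\end{proof}

\appendix
\section{Proofs in Section~\ref{sec:conv}}\label{app:A}
\subsection{Proof of Lemma~\ref{lem:basic}}
(i) This is the convex form of the estimate in~\cite[Lemma 4.1(ii)]{ZZZ}. We have $h^{j+1}:=(x^j-x^{j+1})/\alpha-g^j\in\partial r(x^{j+1})$. Add the three inequalities
\begin{gather*}
f(x)\ge f(x^j)+\langle g^j,x-x^j\rangle,\qquad f(x^j)\ge f(x^{j+1})+\langle g^{j+1},x^j-x^{j+1}\rangle,\\
r(x)\ge r(x^{j+1})+\langle h^{j+1},x-x^{j+1}\rangle .
\end{gather*}
After multiplication by $2\alpha$, the result is
\begin{align*}
2\alpha[\varphi(x^{j+1})-\varphi(x)]
&\le\|x-x^j\|^2-\|x-x^{j+1}\|^2-\|x^j-x^{j+1}\|^2-2\alpha\langle g^{j+1}-g^j,x^j-x^{j+1}\rangle\\
&\le\|x-x^j\|^2-\|x-x^{j+1}\|^2+\alpha^2\|g^{j+1}-g^j\|^2 .
\end{align*}
Now sum over $j=i,\dots,m-1$.

(ii) Write $v=\bar g+\bar h$ with $\bar g\in\partial f(y)$ and $\bar h\in\partial r(y)$, and put $M=A\|v\|+b$. Define $x^{m+1}$ by one more step, using $g^m$. Let
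\[
e_j=g^j-\bar g,\qquad d_j=\|x^j-y\|,\qquad S_j=\langle e_j,x^j-y\rangle\ge0 .
\]
By~\eqref{eq:coco} and $4\alpha L\le1$, we have $\|x^j-y-\alpha e_j\|^2\le d_j^2-\alpha S_j+2\alpha^2M^2$. The map $\prox_{\alpha,r}$ is nonexpansive and sends $y+\alpha\bar h$ to $y$. With Young's inequality, this gives
\[
d_{j+1}^2\le\|x^j-y-\alpha e_j-\alpha v\|^2\le\Big(1+\frac1m\Big)\big(d_j^2-\alpha S_j+2\alpha^2M^2+m\alpha^2\|v\|^2\big).
\]
Multiply by $(1+\frac1m)^{-j-1}$ and sum over $j=0,\dots,m$. Since $\frac13\le(1+\frac1m)^{-j}\le1$ and $m+1\le2m$,
\[
\alpha\sum_{j=0}^mS_j\le3\big(d_0^2+4m\alpha^2M^2+2\Lambda^2\|v\|^2\big).
\]
Using~\eqref{eq:coco} again, we obtain
\[
Q\le4\alpha^2\sum_{j=0}^m\|e_j\|^2\le16\alpha^2L\sum_{j=0}^mS_j+16m\alpha^2M^2
\le48\alpha L\big(d_0^2+2\Lambda^2\|v\|^2\big)+(16+192\alpha L)m\alpha^2M^2 .
\]
The claim follows because $192\alpha L\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}
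Let $y=\prox_{\Lambda,\varphi}(z)$ and $v=(z-y)/\Lambda\in\partial\varphi(y)$. Put $P=\|z-y\|=\Lambda\|v\|$ and $D=\|z-x^m\|$. Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:Q}
Q\le\Big(144\alpha L+\frac{34A^2}m\Big)P^2+34m\alpha^2b^2\le\frac{P^2}{18}+34m\alpha^2b^2,
\end{equation}
since $178/K\le1/18$.

We next bound $P$ by the distance $D$ that the epoch travels. To do so we compare with an iterate, as in last-iterate analyses~\cite{SZ}. Let $x^i$ have the least value of $\varphi$ among $x^1,\dots,x^m$. Lemma~\ref{lem:basic}(i) with $x=x^i$ gives $\|x^i-x^m\|^2\le Q$, so $\|x^i-z\|\le D+\sqrt Q$. The subgradient inequality at $y$ then yields
\[
2\Lambda[\varphi(x^i)-\varphi(y)]\ge2\langle z-y,x^i-y\rangle\ge2P^2-2P(D+\sqrt Q).
\]
On the other hand, Lemma~\ref{lem:basic}(i) over the whole epoch, with $x=y$, gives
\[
2\Lambda[\varphi(x^i)-\varphi(y)]\le P^2-\|x^m-y\|^2+Q\le2PD-D^2+Q .
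\]
Hence $2P^2\le4PD-D^2+2P\sqrt Q+Q\le\frac32P^2+3D^2+3Q$, that is, $P^2\le6(D^2+Q)$. Inserting this in~\eqref{eq:Q} gives
\[
Q\le\tfrac12D^2+51m\alpha^2b^2 .
\]
Finally, Jensen's inequality and Lemma~\ref{lem:basic}(i) give, for every $x$,
\[
2\Lambda[\varphi(\bar x)-\varphi(x)]\le2\langle z-x^m,z-x\rangle-D^2+Q\le2\Lambda\langle G,z-x\rangle-\tfrac12\Lambda^2\|G\|^2+51\Lambda\alpha b^2 .
\]
Dividing by $2\Lambda$ proves~\eqref{eq:epoch}.\qed

\section{Proof of Lemma~\ref{lem:wc}}\label{app:B}
\subsection{The construction}
Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Then $0\le\chi'\le\frac32$, the derivative $\chi'$ is $6$-Lipschitz, and $\chi(t)\le3t^2$. Since $1-\chi(t)=(1-t)^2(1+2t)$ and $\chi'(t)=6t(1-t)$ on $[0,1]$, we also have
\begin{equation}\label{eq:chi}
1-\chi(t)\le\chi'(t)^2\qquad\text{for }t\ge\tfrac14 .
\end{equation}
Put $q=1-1/W$, $\ell=16W^2$ and $\tau=1/(16W)$, with the convention $0^0=1$. For block $i$, define its progress $a_i$, its demand $\eta_i$ and its shortfall $t_i$ by
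\[
a_i(x)=\frac1m\sum_j\chi(x_{ij}),\qquad\eta_1=1,\quad\eta_{i+1}=q\eta_i+\frac{a_i}W,\qquad t_i(x)=\eta_i-\frac14-\mu_\tau(x_i).
\]
For $\pi\in\R^n$ let $\sigma_i=\sum_{k\ge i}q^{k-i}\pi_k$, so that $\sigma_i=\pi_i+q\sigma_{i+1}$ and $\sigma_{n+1}=0$. Define the compact convex set
\[
\Pi=\Big\{\pi\ge0:\ \max_i\sigma_i\le W,\ \ \sum_i\sigma_i^2\le W^3\Big\}
\]
and the functions
\[
\psi(x)=\max_{\pi\in\Pi}\Big\{\langle\pi,t(x)\rangle-\frac{\|\pi\|^2}{2\ell}\Big\}+2\sum_i(1-a_i(x)),\qquad
\Psi(x)=\max_{0\le\zeta\le1}\Big\{\zeta\Big(\psi(x)-\frac n4\Big)-\frac n8\zeta^2\Big\}.
\]
The maximizers are $\pi(x)=\proj_\Pi(\ell t(x))$ and $\zeta(x)=\min\{1,(4\psi(x)/n-1)_+\}$.

We need two facts about $\Pi$. The Cauchy--Schwarz inequality gives $\sigma_i\le\sqrt W\|\pi\|$, and Young's convolution inequality gives $\|\sigma\|\le W\|\pi\|$. Thus
\begin{equation}\label{eq:ball}
\{\pi\ge0:\ \|\pi\|\le\sqrt W\}\subseteq\Pi .
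\end{equation}
For $\pi\in\Pi$ we have $\pi_i^2\le\sigma_i^2-q^2\sigma_{i+1}^2$. Summing gives $\|\pi\|^2\le\sigma_1^2+(1-q^2)\|\sigma\|^2\le3W^2$. Hence $\|\pi\|\le2W$ on $\Pi$. If $W=1$, then $\sigma=\pi$ and $\|\pi\|\le1$.

\subsection{Proof of (i), and the subgradients}
Unrolling the recursion for $\eta$ gives $\sum_i\pi_i\eta_i=\sigma_1+\frac1W\sum_i\sigma_{i+1}a_i$. Therefore $\psi$ is the maximum over $\pi\in\Pi$ of the functions
\[
C(\pi)-\sum_i\pi_i\mu_\tau(x_i)-\sum_i\kappa_ia_i(x),\qquad\kappa_i=2-\frac{\sigma_{i+1}}W\in[1,2],
\]
where $C(\pi)$ does not depend on $x$. Each of them is $\frac{12}m$-weakly convex. By the maximum rule, so are $\psi$ and $\Psi$.

We have $0\le\Psi\le\psi$, and $\psi=0$ when all entries equal $1$. At $x=0$ we have $t_i\le q^{i-1}$, so $\psi(0)\le\max_\Pi\sigma_1+2n\le3n$. This proves (i).

The maximum rule also gives $\partial\Psi(x)=\zeta(x)\partial\psi(x)$. The elements of $\partial\psi(x)$ have the entries
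\begin{equation}\label{eq:sub}
g_{ij}=-\pi_i(x)\,p_{ij}-\frac{\kappa_i}m\chi'(x_{ij}),
\end{equation}
where $p_i$ is a supergradient of $\mu_\tau$ at $x_i$. Put $\omega_2(x)=\frac2m\big(\sum_{i,j}\chi'(x_{ij})^2\big)^{1/2}$. Both terms in~\eqref{eq:sub} are nonpositive, so every $g\in\partial\psi(x)$ satisfies
\begin{equation}\label{eq:len}
\|\pi(x)\|\le\sqrt m\,\|g\|,\qquad\omega_2(x)\le2\|g\|,\qquad\|g\|\le\|\pi(x)\|+\omega_2(x).
\end{equation}

\begin{lemma}\label{lem:slope}
If some $g\in\partial\psi(x)$ has $\|g\|\le\eps_0$, then $\psi(x)\le W$.
\end{lemma}
\begin{proof}
By~\eqref{eq:len}, $\|\pi(x)\|\le\frac12\sqrt W$ and $\frac1m\sum_{i,j}\chi'(x_{ij})^2\le W/4$. By~\eqref{eq:ball}, $\pi(x)$ is then a local, and hence a global, maximizer over the nonnegative orthant. So $\pi(x)=\ell\,t(x)_+$. It follows that $t_i\le1/32$ for all $i$, and that the first term of $\psi$ equals $\|\pi\|^2/(2\ell)\le\frac12$. Moreover,
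\[
x_{ij}\ge\mu_\tau(x_i)-\tau=\eta_i-\tfrac14-t_i-\tau\ge\eta_i-\tfrac12 .
\]
Suppose that $\eta_1,\dots,\eta_i\ge\frac34$, which is true for $i=1$. Then all entries of the first $i$ blocks are at least $\frac14$, and~\eqref{eq:chi} gives $\sum_{k\le i}(1-a_k)\le W/4$. Hence
\[
1-\eta_{i+1}=\frac1W\sum_{k\le i}q^{i-k}(1-a_k)\le\frac14 .
\]
By induction, $\sum_{k\le n}(1-a_k)\le W/4$. Thus $\psi(x)\le\frac12+\frac W2\le W$.
\end{proof}

\subsection{Proof of (ii)}
Put $\omega_1(x)=\max\{1,\|\pi(x)\|\}$. The map $x\mapsto a(x)$ is $\frac32$-Lipschitz, and $a\mapsto\eta$ is $1$-Lipschitz by Young's convolution inequality. So $t$ is $\frac52$-Lipschitz and $\pi$ is $40W^2$-Lipschitz. If $W=1$, then $\omega_1\equiv1$. In all cases $\omega_1$ is $L_1$-Lipschitz and $\omega_1\le2W$.

The function $\omega_2$ is $\frac{12}m$-Lipschitz and at most $3\sqrt{n/m}$. Put $\bar\omega=2W+3\sqrt{n/m}$. By~\eqref{eq:len}, $\psi$ is $\bar\omega$-Lipschitz, which proves~\eqref{eq:c}. It also shows that $\zeta$ is $(4\bar\omega/n)$-Lipschitz.

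If $\zeta(y)>0$, then $\psi(y)>n/4\ge W$. By Lemma~\ref{lem:slope}, every element of $\partial\psi(y)$ then has norm greater than $\eps_0\ge1/(2\sqrt m)$. Together with~\eqref{eq:len}, this shows that for all $u\in\partial\Psi(x)$ and $v\in\partial\Psi(y)$,
\[
\|u\|\le(\zeta\omega_1)(x)+(\zeta\omega_2)(x),\qquad(\zeta\omega_1)(y)\le2\sqrt m\,\|v\|,\qquad(\zeta\omega_2)(y)\le2\|v\| .
\]
The Lipschitz constant of $\zeta(\omega_1+\omega_2)$ is at most
\[
L_1+\frac{12}m+\frac{4\bar\omega^2}n\le L_1+\frac{32W^2}n+\frac{84}m ,
\]
which gives~\eqref{eq:a}.

If $3\sqrt{n/m}\le2W$, then~\eqref{eq:b} follows from~\eqref{eq:c}. Otherwise $\bar\omega\le6\sqrt{n/m}$, and the Lipschitz constant of $\zeta\omega_2$ is at most $\frac{12}m+\frac{4\bar\omega}n\cdot3\sqrt{n/m}\le\frac{84}m$. Since $\zeta\omega_1\le2W$, this gives~\eqref{eq:b}.

\subsection{Proof of (iii)}
Since $\chi'(0)=0$, formula~\eqref{eq:sub} shows that $\supp\partial\Psi(x)$ contains at most one zero entry of each block. So each oracle call reveals at most one new coordinate per block.

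Next, suppose that $i\ge2$, that $x_i=0$, and that $x_{i-1}$ has fewer than $m/8$ nonzero entries. We claim that $\pi_i(x)=0$, so that all subgradients vanish on block $i$. We have $a_{i-1}\le\frac18$, $\mu_\tau(x_{i-1})\le\tau$ and $\mu_\tau(x_i)\ge0$. Therefore
\[
t_i\le q\Big(\eta_{i-1}-\frac14\Big)+\frac{a_{i-1}-1/4}W\le qt_{i-1}+\tau-\frac1{8W}=qt_{i-1}-\frac1{16W}.
\]
Assume that $\pi_i>0$. Decrease $\pi_i$ by a small $h>0$ and increase $\pi_{i-1}$ by $qh$. This lowers $\sigma_i$ and leaves every other $\sigma_k$ unchanged, so the new vector lies in $\Pi$. Optimality of $\pi$ gives $q(\ell t_{i-1}-\pi_{i-1})\le\ell t_i-\pi_i$. Hence
\[
\pi_i\le q\pi_{i-1}+\ell(t_i-qt_{i-1})\le W-W=0,
\]
a contradiction. This proves the claim.

It follows that the first coordinate revealed in block $i$ comes at least $m/8$ calls after the first one in block $i-1$. After $T\le mn/32$ calls, only blocks with index $i<1+n/4\le n/2$ contain revealed coordinates. So $x:=x^T$ has at least $n/2$ zero blocks.

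Let $y=\prox_{m/24,\Psi}(x)$ and $v=\nabla\Psi_{m/24}(x)\in\partial\Psi(y)$, and suppose that $\|v\|\le\eps_0$. Then $\|x-y\|^2\le(m/24)^2\eps_0^2\le mW/6$. Since $\chi(t)\le3t^2$, the sum of $a_i(y)$ over the zero blocks of $x$ is at most $\frac3m\|x-y\|^2\le W/2$. Thus $\psi(y)\ge n-W\ge3n/4$. This gives $\zeta(y)=1$, so $v\in\partial\psi(y)$ while $\psi(y)>W$. That contradicts Lemma~\ref{lem:slope}.\qed

\end{document}
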